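# GAUSSIAN PROCESS SMOOTHING: THE EQUIVALENT KERNEL AND THE TAILS OF THE DESIGN

Claude

*Autonomous unpublished manuscript*

Penalized least squares regression in $\mathbb R^d$ is studied for a fixed stationary covariance whose log spectral density behaves like a multiple of $-|\omega|^p$. The design points are drawn from a density with smooth tails whose logarithm is asymptotically homogeneous of degree $q$, and the smoothing parameter tends to zero no faster than $n^{-1-o(1)}$. The limiting weight function is found for all positive $p$ and $q$, both at the centre of the design and in its tails, apart from one transition surface. Silverman's rule, by which the bandwidth is determined by the local design density, holds if and only if $1/p+1/q>1$. For the Gaussian covariance this means that the design must have heavier tails than the normal. In the remaining cases the central bandwidth is smaller than the rule predicts and, for the Bayesian smoothing parameter, a set of outlying observations numbering a positive power of $n$ has total leverage tending to zero. Exact asymptotics for the eigenvalue counting function of the covariance are also obtained.

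*AMS 2020 subject classifications.* Primary 62G08; secondary 32U35, 46E22, 60G15.

*Key words and phrases.* Equivalent kernel, kernel ridge regression, weight function, hat matrix, uncertainty principle, plurisubharmonic function.

## 1. Introduction

Suppose that a surface $g$ is observed with error, $Y_i=g(t_i)+\varepsilon_i$, at points $t_1,\dots,t_n$ drawn from a density $f$ on $\mathbb R^d$. Let $k$ be a stationary covariance function with spectral density $S=\mathcal Fk$, where $\mathcal Fk(\omega)=\int e^{-i\omega\cdot t}k(t)\,dt$. The kernel ridge estimator $\hat g$ minimizes

$$\lambda J(g)+n^{-1}\sum\{Y_i-g(t_i)\}^2,\qquad J(g)=(2\pi)^{-d}\int|\mathcal Fg|^2/S. \tag{1.1}$$

When $\lambda=\sigma^2/n$ it is the posterior mean for a Gaussian process prior with covariance $k$ and normal errors of variance $\sigma^2$. It can be written $\hat g(s)=n^{-1}\sum G(s,t_i)Y_i$ for a symmetric weight function $G$.

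Silverman (1984) found the asymptotic form of $G$ for the cubic smoothing spline, which corresponds to $d=1$ and $S(\omega)=\omega^{-4}$. His result says that $G$ may be calculated as though the design density were everywhere equal to its value at the point of interest. In other words, $G$ is close to

$$G_{\rm loc}(t,s)=(2\pi)^{-d}\int\frac{e^{i\omega\cdot(t-s)}}{f(s)+\lambda/S(\omega)}\,d\omega . \tag{1.2}$$

We call this the *local rule*. It explains how one smoothing parameter can serve both dense and sparse parts of a sample. Silverman proved it for densities bounded away from zero on an interval, and used it heuristically to argue that penalized likelihood estimates adapt in the tails of a distribution. Refinements for splines include those of Nychka (1995) and Eggermont and LaRiccia (2006).

The rule has since become a standard way of describing Gaussian process regression, particularly with the Gaussian covariance; see Sollich and Williams (2005) and Rasmussen and Williams (2006, Section 7.1). Pauwels, Bach and Vert (2018) proved its diagonal form for covariances of Sobolev type. On the basis of simulations they conjectured that their result does not extend to the Gaussian covariance. Chen and Yang (2021) use the rule to approximate leverages, treating the Gaussian covariance with a shrinking length scale. For a Gaussian covariance and an exactly normal design, the eigenfunctions are Hermite functions (Zhu, Williams, Rohwer and Morciniec, 1998).

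In this paper we determine when the local rule is true for rapidly decreasing $S$ and $f$, and what replaces it when it is false. Suppose that $-\log S$ grows like $|\omega|^p$ and $-\log f$ like $|t|^q$, in the sense of Section 2. Then the rule holds precisely when

$$1/p+1/q>1. \tag{1.3}$$

The line $1/p+1/q=1$ is the critical line in the uncertainty principle of Hardy (1933) and Morgan (1934), which limits the simultaneous decay of a function and its Fourier transform.

Under (1.3) the rule remains valid far into the tails, at all points where $f\ge\lambda^\rho$ for a fixed $\rho<1$. When (1.3) fails, the rule is wrong at every fixed point. The bandwidth at the centre is then governed by the remote tails of $f$, and part of the tail is effectively ignored although it contains many observations. A normal design with the Gaussian covariance is of this kind.

In every case the smoother acts locally as an ideal low-pass filter. Its pass band is a convex set, obtained from a single function $H$ of position and frequency.

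When (1.3) fails, $H$ is defined through plurisubharmonic functions, and several ideas are borrowed from the theory of orthogonal polynomials. Weighted extremal functions are treated by Saff and Totik (1997). Normal derivatives of unweighted extremal functions are studied by Bedford and Taylor (1986) and by Burns, Levenberg, Ma'u and Révész (2010). Band-limited limits of polynomial reproducing kernels are obtained by Levin and Lubinsky (2008) and Kroó and Lubinsky (2013); see also Huang (2026). The construction of peaked functions by solving a $\bar\partial$ equation is standard for Bergman kernels, as in Berman (2009). A different connection between Gaussian process and polynomial regression, for a fixed sample, is given by Barthelmé, Amblard, Tremblay and Usevich (2023).

Section 2 states the main theorem and Section 3 deduces the criterion (1.3). The function $H$ is studied in Section 4, and the main theorem is proved in Section 5. Section 6 deals with the hat matrix and with eigenvalues, and Section 7 works out the case of normal tails.

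## 2. The limiting weight function: assumptions and main theorem

Let $F_n$ be the empirical distribution of the design. On the continuous real functions with $J(g)<\infty$, put

$$\|g\|_n^2=\lambda J(g)+\int g^2\,dF_n .$$

The normal equations for (1.1) show that $G$ is the reproducing kernel for this norm. In particular

$$G(s,s)=\sup_g g(s)^2/\|g\|_n^2\le k(0)/\lambda .$$

The following assumptions are in force throughout, with positive constants $b$, $p$ and $q$.

**(2.1)** $S=e^{-2\psi}$, where $\psi$ is continuous and even, and $\psi(\omega)/|\omega|^p\to b$ as $|\omega|\to\infty$.

**(2.2)** The $t_i$ are independent with distribution $F$ and density $f=f_0e^{-2Q}$. The function $\log f_0$ is bounded and uniformly continuous. The function $Q$ is $C^2$, and its derivatives of order $j=1,2$ are $O((1+|t|)^{q-j})$. For each $x$, $r^{-q}Q(rx)\to U(x)$ as $r\to\infty$, where $U(x)>0$ for $x\neq0$.

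**(2.3)** $\lambda$ is nonrandom, $\lambda\to0$, and $\limsup\log(1/\lambda)/\log n\le1$.

It follows that $U$ is continuous and homogeneous of degree $q$, and that $Q(t)=U(t)+o(|t|^q)$. It need not be convex or symmetric. The Gaussian covariance $\exp(-|t|^2/2\ell^2)$ has $p=2$ and $b=\ell^2/4$. Assumption (2.2) covers all densities proportional to $\exp(-|t|^q)$, and (2.3) allows $\lambda=\sigma^2/n$.

Set $T=\frac12\log(1/\lambda)$ and $\Delta=1-1/p-1/q$. We distinguish three cases, and in each define a large parameter $N$, a length $L$ and a frequency $R$.

| Case | Condition | $N$ | $L$ | $R$ |
|---|---|---|---|---|
| I | $\Delta<0$ | $T$ | $N^{1/q}$ | $T^{1/p}$ |
| II | $\Delta=0$ | $T$ | $N^{1/q}$ | $N/L=T^{1/p}$ |
| III | $\Delta>0$ | $T/(\Delta\log T)$ | $N^{1/q}$ | $N/L$ |

In Case I define

$$H(a,\xi)=U(a)+b|\xi|^p,\qquad a,\xi\in\mathbb R^d.$$

In Cases II and III both $p$ and $q$ exceed 1. Write points of $\mathbb C^d$ as $z=x+iy$. Let $\Phi(y)=\sup_\xi(\xi\cdot y-b|\xi|^p)$, which is a multiple of $|y|^{p/(p-1)}$. A plurisubharmonic (psh) function $v$ on $\mathbb C^d$ will be called *admissible at level* $\tau>0$ if $v\le U$ on $\mathbb R^d$ and

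$$v(z)\le\tau+\Phi(y)\quad\text{(Case II)},\qquad v(z)\le\tau\log^+|z|+O(1)\quad\text{(Case III)}.$$

Define $H(a,\xi)$ to be the infimum of the levels at which some admissible $v$ satisfies

$$v(a)=U(a),\qquad v(a+iy)\ge U(a)+\xi\cdot y-o(|y|)\quad\text{as }y\to0. \tag{2.4}$$

Informally, $NH(a,\xi)$ is the logarithm of the smallest value of $J^{1/2}$ for a wave of frequency $R\xi$ that has unit norm in $L^2(F)$ and is concentrated, in that norm, near $La$.

**PROPOSITION 1.** *The function $H$ is finite and continuous, and is even and convex in $\xi$. The set $\{H\le1\}$ is compact, and $H(ra,0)=r^qH(a,0)$ for $r\ge0$. In Case II,*

$$H(a,0)>U(a)\quad(a\ne0),\qquad H(0,\xi)<b|\xi|^p\quad(\xi\ne0). \tag{2.5}$$

The pass band and the equivalent kernel at $a$ are

$$\Omega_a=\{\xi:H(a,\xi)\le1\},\qquad\kappa_a(u)=(2\pi)^{-d}\int_{\Omega_a}e^{i\xi\cdot u}\,d\xi .$$

If $H(a,0)<1$, then $\Omega_a$ is a symmetric convex body with interior $\{\xi:H(a,\xi)<1\}$. If $H(a,0)>1$, it is empty.

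**THEOREM A.** *Assume (2.1)–(2.3), and let $s_n$ be nonrandom points with $s_n/L\to a$.*

(i) *If $H(a,0)<1$ then, in probability and uniformly for $u$ in bounded sets,*

$$\Gamma_n(u):=R^{-d}\{f(s_n+u/R)f(s_n)\}^{1/2}\,G(s_n+u/R,s_n)\to\kappa_a(u). \tag{2.6}$$

*Moreover, with $G^*(t,s)=R^d\kappa_a\{R(t-s)\}/\{f(t)f(s)\}^{1/2}$,*

$$\sum_i\{G(t_i,s_n)-G^*(t_i,s_n)\}^2\Big/\sum_iG(t_i,s_n)^2\to0\quad\text{in probability}. \tag{2.7}$$

(ii) *For each $\tau>1$ there is $c>0$ such that, almost surely for all large $n$,*

$$f(t)G(t,t)\le\exp(-c|t|^q)\quad\text{whenever }H(t/L,0)\ge\tau. \tag{2.8}$$

*Statements (2.6) and (2.8) also hold, for any sequence $\lambda\to0$, if $F_n$ is replaced by $F$ in the definition of $G$.*

A fixed point $s$ corresponds to $a=0$, and $H(0,0)=0$. No limit is asserted on the surface $H(a,0)=1$.

## 3. When is the bandwidth local?

Suppose that $s_n/T^{1/q}\to a$, and put $W_n(\xi)=\lambda/\{f(s_n)S(T^{1/p}\xi)\}$. By (2.1) and (2.2), uniformly in $\xi$,

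$$(2T)^{-1}\log W_n(\xi)=U(a)+b|\xi|^p-1+o(1)(1+|\xi|^p). \tag{3.1}$$

Dominated convergence in (1.2) therefore gives, uniformly in $u$,

$$T^{-d/p}f(s_n)G_{\rm loc}(s_n+T^{-1/p}u,s_n)\to(2\pi)^{-d}\int_{U(a)+b|\xi|^p\le1}e^{i\xi\cdot u}\,d\xi. \tag{3.2}$$

Thus the local rule predicts a spherical pass band and a bandwidth proportional to $\{\log(f(s)/\lambda)\}^{-1/p}$.

**COROLLARY.** *Assume (2.1)–(2.3). For every fixed $s$, the ratio $G(s,s)/G_{\rm loc}(s,s)$ tends in probability to $1$ in Case I, to a constant greater than $1$ in Case II, and to infinity in Case III. In Case I, if $s_n$ is nonrandom and $f(s_n)\ge\lambda^\rho$ for some fixed $\rho<1$, then uniformly for bounded $u$,*

$$G(s_n+u/R,s_n)=G_{\rm loc}(s_n+u/R,s_n)+o_P\{G_{\rm loc}(s_n,s_n)\}.$$

**PROOF.** Compare (2.6) with (3.2). In Case I the limits are the same, and $f(s_n+u/R)/f(s_n)\to1$ by (5.3) below. If $f(s_n)\ge\lambda^\rho$, then $s_n/L$ is bounded and its limit points satisfy $U(a)\le\rho$, so we may argue along subsequences. In Case II, (2.5) places the ball $\{b|\xi|^p\le1\}$ in the interior of $\Omega_0$. In Case III, $R/T^{1/p}=T^{\Delta+o(1)}\to\infty$. □

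The same conclusions hold with $F$ in place of $F_n$. For the Gaussian covariance and designs satisfying (2.2), the failure conjectured by Pauwels, Bach and Vert therefore occurs for $q\ge2$ and does not occur for $q<2$.

Two design densities can agree on an arbitrarily large ball while one has $q=1$ and the other has $q=4$. With the Gaussian covariance and $\lambda=\sigma^2/n$, the bandwidth at the centre of the ball has order $(\log n)^{-1/2}$ for the first. For the second it has order $(\log n/\log\log n)^{-3/4}$. No formula involving only the design density near $s$ can describe both.

## 4. Properties of the function $H$

Proposition 1 is immediate in Case I, so this section concerns Cases II and III. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use standard facts about psh functions, for which see Klimek (1991). One is *gluing*: if $v$ and $v_0$ are psh, $v_0$ is continuous, and $v<v_0$ on the boundary of an open set $O$, then the function equal to $\max(v,v_0)$ on $O$ and to $v_0$ elsewhere is psh.

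Fix $\gamma$ with $1<\gamma<\min(2,q)$. On the real ball $|x|\le B$, let $\|\phi\|_{(B)}$ be the sum of $\sup|\phi|$, $\sup|\nabla\phi|$ and the Hölder seminorm of order $\gamma-1$ of $\nabla\phi$. Put $U_n(x)=N^{-1}Q(Lx)$. By (2.2), the gradients $\nabla U_n$ are uniformly Hölder of order $\min(1,q-1)$ on bounded sets. Hence, for every $B$,

$$\|U_n(\cdot+s)-U\|_{(B)}\to0,\qquad\|U(\cdot+s)-U\|_{(B)}\to0\qquad(n\to\infty,\ s\to0). \tag{4.1}$$

Also $U_n(x)\ge c|x|^q-C/N$ for all $x$.

**LEMMA 1.** *There is $K>1$ such that $\beta(z)=K|y|^\gamma-|z|^\gamma$ is psh, and such that some entire function $w$ has $w(0)=1$ and $|w|\le Ce^{\beta}$.*

**PROOF.** The complex Hessian of $(|y|^2+\epsilon)^{\gamma/2}$ is at least $\frac14\gamma(\gamma-1)(|y|^2+\epsilon)^{\gamma/2-1}$. That of $(|z|^2+\epsilon)^{\gamma/2}$ is at most $\frac12\gamma(|z|^2+\epsilon)^{\gamma/2-1}$. Letting $\epsilon\to0$ shows that $\beta$ is psh when $K\ge2/(\gamma-1)$.

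The function $\operatorname{sinc}\zeta=\zeta^{-1}\sin\zeta$ satisfies $|\operatorname{sinc}\zeta|\le\cosh(\operatorname{Im}\zeta)\min(1,|\zeta|^{-1})$. In the convergent product $w_1(\zeta)=\prod_{j\ge1}\operatorname{sinc}(ej^{-1/\gamma}\zeta)$, this minimum is at most $e^{-1}$ for each $j\le|\zeta|^\gamma$. Since $\int_0^\infty\log\cosh(s^{-1/\gamma})\,ds<\infty$, we obtain

$$\log|w_1(\zeta)|\le1-|\zeta|^\gamma+C|\operatorname{Im}\zeta|^\gamma .$$

Take $w(z)=\prod_lw_1(z_l)$ and enlarge $K$. □

For a psh function $v$ put $M(r)=\sup_{|z|\le r}v$, which is a convex function of $\log r$. Let $m$ be the supremum of $v$ over real $|x|\le3$. Apply the two-constants theorem to $\zeta\mapsto v(x+\zeta y/|y|)$ on the upper half-disc of radius 2. The semicircle has harmonic measure $(4/\pi)\arctan(|y|/2)$ at $i|y|$, so

$$v(z)\le m+\tfrac23|y|\{M(3)-m\},\qquad|z|\le1. \tag{4.2}$$

In particular,

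$$M(1)\le m+2\{M(3)-M(1)\}. \tag{4.3}$$

Let $V_\tau$ be the supremum of all functions admissible at level $\tau$. These include the zero function.

**LEMMA 2.** *$V_\tau$ is admissible at level $\tau$. For $a$ in a bounded set and $|z|\le1$, we have $V_\tau(a+z)\le U(a)+C|z|$.*

**PROOF.** In Case III, convexity gives $M(r)\le M(1)+\tau\log r$ for $r\ge1$ and every admissible $v$. By (4.3), $v\le C+\tau\log^+|z|$ with $C$ independent of $v$. So in both cases the admissible functions obey a common growth bound.

For suitable $A$, the psh function

$$v(a+z)-U(a)-\nabla U(a)\cdot x+A\beta(z)$$

is nonpositive for real $|z|\le3$, and is bounded above for complex $|z|\le3$ uniformly in $v$. The stated inequality follows from (4.2). It shows that the upper semicontinuous regularization of $V_\tau$ is at most $U$ on $\mathbb R^d$. This regularization is therefore admissible, and so equals $V_\tau$. □

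The next lemma says that a small change in $U$ can be paid for by a small change of level.

**LEMMA 3.** *Fix $0<\tau<\tau'$ and $C_0$. For every sufficiently large $B$ there is $\eta>0$ with the following property. Suppose that $v$ is psh and*

$$v\le\tau+\Phi(y)\ \text{ for }|y|\le B\quad\text{(Case II)},\qquad v\le C_0+\tau\log^+|z|\ \text{ for }|z|\le B\quad\text{(Case III)}.$$

*Suppose also that $v\le\tilde U$ for real $|x|\le B$, where $\|\tilde U-U\|_{(B)}\le\eta$. Then*

$$v(a+iy)-\tilde U(a)\le V_{\tau'}(a+iy)-U(a),\qquad|a|\le B/2,\ |y|\le\tfrac12 .$$

**PROOF.** In Case II let $O=\{|y|<B\}$ and

$$v_0(z)=\sup\{\tau'+\xi\cdot y-b|\xi|^p:\ b|\xi|^p\ge\tau'\}.$$

This function vanishes on $\mathbb R^d$ and equals $\tau'+\Phi(y)$ for large $|y|$. In Case III let $O=\{|z|<B\}$ and $v_0=\tau'\log^+|z|-C$, with $C$ chosen so that $v_0\le U$ on $\mathbb R^d$. In both cases $v_0$ is continuous and admissible at level $\tau'$.

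Take $B\ge2$ so large that the hypothesis forces $v_0\ge v+\tau'-\tau$ on $\partial O$, and that $U\ge\tau'$ for $|x|\ge B$. Choose $\eta$ with $\eta(2+KB^\gamma)<\tau'-\tau$. Put $\phi=U-\tilde U$ and

$$v_1(z)=\phi(a)+\nabla\phi(a)\cdot(x-a)+\eta\beta(z-a).$$

Then $v_1$ is psh, $v_1\le\phi$ for real $|x|\le B$, and $v_1\le\eta(2+KB^\gamma)$ on $\bar O$. Gluing $v+v_1$ to $v_0$ therefore gives a function admissible at level $\tau'$. Hence $v+v_1\le V_{\tau'}$ on $O$. It remains to note that $v_1(a+iy)\ge\phi(a)$. □

Apply Lemma 3 to translates of $V_\tau$, using (4.1). For $\tau<\tau'$ and for $a,a'$ in a given bounded set, we find $r>0$ such that

$$V_\tau(a'+iy)-U(a')\le V_{\tau'}(a+iy)-U(a)\qquad(|a-a'|\le r,\ |y|\le\tfrac12). \tag{4.4}$$

Consequently

$$H(a,\xi)<\tau\quad\text{implies}\quad V_\tau(a+z)\ge U(a+x)+\xi\cdot y-o(|z|)\quad\text{as }z\to0. \tag{4.5}$$

The following is a converse.

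**LEMMA 4.** *If $V_\tau(a)=U(a)$ and $\tau'>\tau$, then the set $\Omega'=\{\xi:H(a,\xi)\le\tau'\}$ is nonempty, and*

$$V_\tau(a+z)\le U(a+x)+\sup_{\xi\in\Omega'}\xi\cdot y+o(|z|).$$

**PROOF.** Take $r\le1$ as in (4.4). Take $A>0$ such that $|U(a+x)-U(a)-\nabla U(a)\cdot x|\le A|x|^\gamma$ for $|x|\le1$. The psh function

$$v(z)=V_\tau(a+z)-U(a)-\nabla U(a)\cdot x+2A\beta(z)$$

has $v(0)=0$, and $v(x)\le-A|x|^\gamma$ for real $|x|\le r$. Put $c=Ar^\gamma/2$. By upper semicontinuity, $v<-c$ when $|x|=r$ and $|y|$ is small. Glue $v$ on $\{|x|<r\}$ to the constant $-c$. This gives a bounded psh function on a thin tube about $\mathbb R^d$.

By the three-lines theorem, its supremum $m(y)$ over $x$ is convex. Since $m(0)=0$, for small $y$ we have $m(y)=\sup_{|x|<r}v(x+iy)$. Therefore (4.4) gives

$$m(y)\le V_{\tau'}(a+iy)-U(a)+2AK|y|^\gamma .$$

Every subgradient of $m$ at $0$ thus belongs to $\Omega'$. Finally,

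$$V_\tau(a+z)-U(a+x)\le m(y)+o(|z|)=\max_{\xi\in\partial m(0)}\xi\cdot y+o(|z|).\qquad\square$$

**PROOF OF PROPOSITION 1.** Convex combinations of admissible functions give convexity in $\xi$. The transformations $v(\bar z)$ and $r^qv(z/r)$ give evenness and homogeneity.

To see that $H$ is finite, consider

$$v(z)=U(a)+\nabla U(a)\cdot(x-a)+\xi\cdot y+A\beta(z-a).$$

For large $A$ this satisfies (2.4), is at most $U$ on $\mathbb R^d$, and is at most $C(1+|y|^\gamma)$ everywhere. Since $\gamma<q$, it is admissible at some level in Case II. In Case III, glue it on $\{|z|<3r\}$ to $cr^q\log^+(|z|/r)$, where $c=\min_{|x|=1}U$ and $r$ is large.

Being finite and convex, $H$ is continuous in $\xi$. By (4.4), $H(a',\xi)<\tau$ implies $H(a,\xi)\le\tau'$ when $|a-a'|\le r$, with $r$ independent of $\xi$. Joint continuity follows. If $H(a,\xi)\le1$, then $V_2(a)=U(a)$. The growth of $V_2$ then bounds $a$, and Lemma 2 bounds $\xi$.

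For the first part of (2.5), let $v$ be admissible at level $\tau$ with $v(a)=U(a)$, so that $\tau\ge U(a)$. On the disc $|\zeta|\le r<1$, the subharmonic function $v((1+\zeta)a)-\tau$ is at most $\Phi(a)r^q$. On the slit $[-r,-r/2]$ it is at most $-U(a)r/2$. The harmonic measure of the slit at $0$ is an absolute constant $c_0>0$. Hence

$$U(a)-\tau\le\Phi(a)r^q-c_0U(a)r/2 .$$

The right side does not involve $v$, and is negative for small $r$.

For the second part, take an integer $j\ge q/2$. Let $P(s,\eta)$ be the bounded harmonic extension of $(1-\cos s)^j$ to $\eta\ge0$. Then $0\le P\le2^j$, the gradient of $P$ is bounded, and

$$P_0:=\partial_\eta P(0,0)=\pi^{-1}\int(1-\cos s)^js^{-2}\,ds>0 .$$

Fix $A$ with $bp|\xi|^{p-1}AP_0>2^j$. Writing $\xi\cdot z/|\xi|=s+i\eta$, put

$$v(z)=(|\xi|-\epsilon AP_0)|\eta|+\epsilon P(As,A|\eta|).$$

As a function of $s+i\eta$ this is harmonic off the real axis, and for small $\epsilon$ its normal derivatives on the axis are positive. So $v$ is psh. For small $\epsilon$ it is also at most $U$ on $\mathbb R^d$, and it satisfies (2.4) at $a=0$. It is admissible at level $b(|\xi|-\epsilon AP_0)^p+2^j\epsilon$, which is less than $b|\xi|^p$ for small $\epsilon$. □

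## 5. Proof of Theorem A

We now return to all three cases. Given the points $s_n$, define

$$\tilde g(u)=(f^{1/2}g)(s_n+u/R),\qquad\nu_n=\frac{R^d}{n}\sum_i\frac{\delta_{R(t_i-s_n)}}{f(t_i)} .$$

Then

$$R^d\|g\|_n^2=\int\tilde g^2\,d\nu_n+R^d\lambda J(g). \tag{5.1}$$

For nonrandom $s_n$ the expectation of $\nu_n$ is Lebesgue measure. If $F$ replaces $F_n$, then $\nu_n$ is replaced by Lebesgue measure itself. Let $\mathcal B_n=\{g:R^d\|g\|_n^2\le1\}$. By the *spectrum* of a function we mean the support of its Fourier transform.

**LEMMA 5.** *With probability one, $\nu_n$ converges vaguely to Lebesgue measure simultaneously for all sequences $s_n$ with $\limsup U(s_n)/T<1$.*

**PROOF.** Fix $\rho<1$ and an integer $j$. Consider the cubes of a grid of side $2^{-j}/R$ that lie in $\{U\le\rho T\}$. Their number is bounded by a power of $\log n$. On them $R^d/(nf)\le n^{-c}$, by (2.3). For each such cube $I$, the sum of $R^d1_I(t_i)/\{nf(t_i)\}$ has mean $2^{-jd}$. By Bernstein's inequality, any fixed deviation from this mean has probability at most $2\exp(-c'n^c)$. Apply the Borel–Cantelli lemma for every $j$ and every rational $\rho<1$. □

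We work on this event from now on. Lemma 5 applies whenever $s_n/L\to a$ and $H(a,0)<1$. In Cases II and III it applies also when $H(a,0)=1$, by (2.5) and by $N=o(T)$ respectively.

The theorem rests on two propositions. In both, $s_n/L\to a$ and $H(a,0)<1$.

**PROPOSITION 2.** *If $g_n\in\mathcal B_n$, every subsequence of $\tilde g_n$ has a further subsequence that converges locally uniformly. The limit $\varphi$ has $\int\varphi^2\le1$ and spectrum in $\Omega_a$.*

**PROPOSITION 3.** *The space of real $L^2$ functions with spectrum in $\Omega_a$ has a dense linear subspace with the following property. For each $\varphi$ in it there are nonrandom $g_n$ such that $R^d\lambda J(g_n)\to0$ and $\tilde g_n\to\varphi$ both locally uniformly and in $L^2(\mathbb R^d)$.*

**PROOF OF THEOREM A(i).** Take $g_n$ as in Proposition 3. Lemma 5 controls $\int\tilde g_n^2\,d\nu_n$ on bounded sets, and Markov's inequality controls the remainder. Thus

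$$R^d\|g_n\|_n^2\to\int\varphi^2\quad\text{in probability}. \tag{5.2}$$

Now $\Gamma_n(0)=\sup\{\tilde g(0)^2:g\in\mathcal B_n\}$. Likewise $\kappa_a(0)$ is the supremum of $\varphi(0)^2$ over functions with spectrum in $\Omega_a$ and $\int\varphi^2\le1$, because $\varphi(0)=\int\varphi\kappa_a$ and $\int\kappa_a^2=\kappa_a(0)$. Proposition 2 and (5.2) therefore give $\Gamma_n(0)\to\kappa_a(0)$ in probability. By passing to subsequences, we may assume that this holds almost surely.

The function $g=R^{-d}f(s_n)^{1/2}G(\cdot,s_n)$ has $\tilde g=\Gamma_n$ and $R^d\|g\|_n^2=\Gamma_n(0)$. By Proposition 2 the sequence $\Gamma_n$ is relatively compact. Any limit $\Gamma$ has spectrum in $\Omega_a$ and satisfies $\int\Gamma^2\le\kappa_a(0)=\Gamma(0)$. Hence

$$\int(\Gamma-\kappa_a)^2=\int\Gamma^2-2\Gamma(0)+\kappa_a(0)\le0,$$

which proves (2.6).

Next, (5.1), (2.6) and Lemma 5 give

$$\limsup\int_{|u|>B}\Gamma_n^2\,d\nu_n\le\int_{|u|>B}\kappa_a^2=E\int_{|u|>B}\kappa_a^2\,d\nu_n .$$

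Letting $B\to\infty$, we obtain $\int(\Gamma_n-\kappa_a)^2d\nu_n\to0$ and $\int\Gamma_n^2\,d\nu_n\to\kappa_a(0)$ in probability. The ratio of these two integrals is the expression in (2.7). □

It remains to prove the two propositions and (2.8).

### Case I

Put $\alpha=\min(1/p,-\Delta)>0$ and $\delta_0=1/(1+\alpha)$, and fix $\delta_0<\delta_1<\delta_2<1$. On any ball $|t|\le BL$ we have $|Q|\le CT$ and $|\nabla Q|\le CRT^{-\alpha}$. So, while $s_n+u/R$ lies in this ball,

$$|Q(s_n+u/R)-Q(s_n)|\le C\min(T,T^{-\alpha}|u|)\le C|u|^{\delta_0}. \tag{5.3}$$

If $B$ is large, then $Q\ge Q(s_n)$ outside the ball.

Condition (1.3) has been used to make $\delta_0<1$. Since $\delta_2<1$, there are mollifiers of arbitrarily small support whose inverse Fourier transforms, together with their gradients, are $O(\exp(-|u|^{\delta_2}))$. These are the usual Gevrey mollifiers (Hörmander, 1983, Section 1.3).

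With $\varphi_n(u)=f(s_n)^{1/2}g_n(s_n+u/R)$ and $W_n$ as in (3.1),

$$R^d\lambda J(g_n)=(2\pi)^{-d}\int|\mathcal F\varphi_n|^2W_n . \tag{5.4}$$

**PROOF OF PROPOSITION 3.** Use the functions $\varphi$ that are $O(\exp(-|u|^{\delta_2}))$ and have spectrum in the interior of $\Omega_a$. Define $g_n$ by $\varphi_n=\varphi$. Then (5.4) tends to zero by (3.1), and $\tilde g_n\to\varphi$ by (5.3) and dominated convergence. □

**PROOF OF PROPOSITION 2.** Choose $\chi$ such that $\mathcal F\chi=1$ near $\Omega_a$ and $|\chi|+|\nabla\chi|\le C\exp(-|u|^{\delta_2})$. Its spectrum can be placed in any prescribed neighbourhood of $\Omega_a$. By (3.1), (5.4) and the Cauchy–Schwarz inequality, $|\varphi_n|\le e^{2T}$ for large $n$. For the same reasons, $\varphi_n-\varphi_n*\chi$ and its gradient tend uniformly to zero.

Let $M_n$ be the maximum of $|\varphi_n(u)|\exp(-|u|^{\delta_1})$, attained at $u_n$. Then

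$$|\nabla\varphi_n(u)|\le CM_n\exp(|u|^{\delta_1})+o(1).$$

Suppose that $M_n\ge1$. Then $|u_n|\le(2T)^{1/\delta_1}=o(LR)$, because $LR\ge T^{1+\alpha}$. On a ball of fixed radius about $u_n$, the gradient bound gives $|\varphi_n|\ge\frac12M_n\exp(|u_n|^{\delta_1})$, and (5.3) then gives $|\tilde g_n|\ge cM_n$. By Lemma 5, applied at $s_n+u_n/R$, the $\nu_n$-measure of this ball is bounded below. It follows from (5.1) that $M_n$ is bounded.

The Arzelà–Ascoli theorem now gives a locally uniform subsequential limit $\varphi$ of $\varphi_n$, and hence of $\tilde g_n$. By dominated convergence $\varphi=\varphi*\chi$ for every such $\chi$, so its spectrum lies in $\Omega_a$. Lemma 5 gives $\int\varphi^2\le1$. □

In Case I, (2.8) follows at once from $G(t,t)\le k(0)e^{2T}$ and $Q(t)\sim U(t)\ge\tau T$.

### Cases II and III

If $\lambda J(g)\le1$, then $g$ extends to an entire function. The Cauchy–Schwarz inequality in the Fourier inversion formula gives, for every $\epsilon>0$,

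$$\log|g(z)|\le T+(1+\epsilon)\Phi(y)+C_\epsilon . \tag{5.5}$$

Let $\mathcal C_n$ be the set of $g$ with $\lambda J(g)\le1$ and $|g|\le e^Q$ on $\mathbb R^d$.

**LEMMA 6.** (i) *Let $g_n\in\mathcal C_n$ and $a_n\to a$, where $H(a,0)\le1$. Then the functions $(g_ne^{-Q})(La_n+u/R)$ are relatively compact for locally uniform convergence, and all their limits have spectrum in $\Omega_a$.*

(ii) *For each $\tau>1$ there is $c>0$ such that, for large $n$ and all $g\in\mathcal C_n$, we have $|ge^{-Q}|(t)\le\exp(-c|t|^q)$ whenever $H(t/L,0)\ge\tau$.*

**PROOF.** For $g\in\mathcal C_n$, the function $v(z)=N^{-1}\log|g(Lz)|$ is psh and is at most $U_n$ on $\mathbb R^d$. We first bound its growth, uniformly in $g$.

In Case II, (5.5) gives $v\le1+\Phi(y)+o(1)$ uniformly for bounded $y$.

In Case III, put $\Lambda=N^\Delta$. Then $(L\Lambda)^{p/(p-1)}=N$ and $T\sim N\log\Lambda$. So (5.5) gives $v\le(1+o(1))\log\Lambda$ both for $|z|\le\Lambda$ and on $\mathbb R^d$. By the convexity of $M$ in $\log r$,

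$$v(z)\le M(1)^++(1+o(1))\log^+|z|\qquad(|z|\le\Lambda\text{ or }z\text{ real}). \tag{5.6}$$

Then (4.3) shows that $M(1)\le C$.

In both cases, therefore, the growth hypothesis of Lemma 3 holds at every level above 1, for every $B$ and all large $n$. Also $v(x)-U_n(x)\le-c|x|^q$ for real $x$ outside a fixed ball.

To prove (ii), it remains to treat the compact part of $\{H(x,0)\ge\tau\}$ inside that ball. Take $1<\tau_1<\tau$. Lemma 3 gives $v-U_n\le V_{\tau_1}-U$ there. The right side is upper semicontinuous. It is negative by Lemma 4, since $H(x,\xi)\ge H(x,0)$. So it is bounded above by a negative constant, and (ii) follows.

To prove (i), let $v_n$ correspond to $g_n$, and let $1<\tau<\tau'$. Apply Lemma 3 to $v_n(\cdot+a_n-a)$ and $\tilde U=U_n(\cdot+a_n-a)$, and then apply Lemma 4. For large $n$ and $|z|\le\frac12$,

$$v_n(a_n+z)-U_n(a_n+x)\le V_\tau(a+z)-U(a+x)\le h(y)+o(|z|).$$

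Here $h$ is the support function of the symmetric set $\{\xi:H(a,\xi)\le\tau'\}$, which is compact by Lemma 2, and the term $o(|z|)$ does not depend on $n$. By (4.1), the entire functions

$$\varphi_n(z)=g_n(La_n+z/R)\exp\{-NU_n(a_n)-\nabla U_n(a_n)\cdot z\}$$

therefore satisfy $|\varphi_n(z)|\le\exp\{h(y)+o(1)\}$ locally uniformly. On $\mathbb R^d$ they differ from the functions in (i) by factors tending locally uniformly to 1. Montel's theorem gives relative compactness. The Paley–Wiener–Schwartz theorem places the spectrum of any limit in $\{H(a,\cdot)\le\tau'\}$. Let $\tau'\downarrow1$. □

**LEMMA 7.** *There is $C<\infty$, possibly random, such that $\mathcal B_n\subset C\,\mathcal C_n$ for all large $n$.*

**PROOF.** Otherwise, along a subsequence, there are $g_n$ with $R^d\|g_n\|_n^2\to0$ and $\max|g_n|e^{-Q}=1$. These belong to $\mathcal C_n$. Let the maximum be attained at $La_n$. By Lemma 6(ii) we may assume that $a_n\to a$ with $H(a,0)\le1$. By Lemma 6(i) we may assume that $(g_ne^{-Q})(La_n+u/R)$ converges locally uniformly to some $\varphi$ with $|\varphi(0)|=1$. But Lemma 5 applies at the points $La_n$, and with (5.1) it gives $\int\varphi^2=0$. This is a contradiction. □

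Proposition 2 follows from Lemmas 5, 6(i) and 7, since $\log f_0$ is bounded and uniformly continuous. Inequality (2.8) follows from Lemmas 6(ii) and 7 and the identity $G(t,t)=R^d\sup_{\mathcal B_n}g(t)^2$. The factor $CR^d$ is absorbed because $|t|^q\ge cN$ on the set in question.

For Proposition 3 we use Theorem 4.4.2 of Hörmander (1990). It states that if $\phi$ is psh on $\mathbb C^d$ and $\Theta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\Theta|^2e^{-\phi}<\infty$, then $\bar\partial v=\Theta$ has a solution satisfying

$$\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\Theta|^2e^{-\phi}.$$

**PROOF OF PROPOSITION 3.** Let $\varphi$ be real, with $\mathcal F\varphi$ smooth and supported in the interior of $\Omega_a$. Put $a_n=s_n/L$.

*Step 1: a local model.* Choose a convex polytope that has its vertices in the interior of $\Omega_a$ and contains a $\delta$-neighbourhood of the spectrum of $\varphi$. Let $h$ be its support function, so that $|\varphi(z)|\le C\exp\{h(y)-\delta|y|\}$. By (4.5) there is $\tau<1$ such that $V=V_\tau$ satisfies

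$$V(a+z)\ge U(a)+\nabla U(a)\cdot x+h(y)-o(|z|).$$

For small $r>0$ put $A=\delta K^{-1}(4r)^{1-\gamma}$. With $w$ from Lemma 1, define

$$m_n(a_n+z)=\varphi(Nz)\,w\big((AN)^{1/\gamma}z\big)\exp\big[N\{U_n(a_n)+\nabla U_n(a_n)\cdot z\}\big].$$

For $|z|\le4r$ we have $AK|y|^\gamma\le\delta|y|$. Hence, as $n\to\infty$,

$$N^{-1}\log|m_n(a+z)|\le V(a+z)-A|z|^\gamma+r\epsilon(r)+o(1),$$

where $\epsilon(r)\to0$ as $r\to0$. Note that $Ar^\gamma$ is a fixed multiple of $r$, and that $A\to\infty$ as $r\to0$. Choose $\tau_1\in(\tau,1)$. We can then fix $r$ and $c>0$ so that, for large $n$,

$$\begin{aligned}
|m_n|&\le e^{N(V+\tau_1-\tau)}&&\text{for }|z-a|\le4r,\\
|m_n|&\le e^{N(V-2c)}&&\text{for }r\le|z-a|\le4r,\\
|m_n(x)|e^{-NU_n(x)}&\le C|\varphi(N(x-a_n))|&&\text{for real }|x-a|\le4r.
\end{aligned} \tag{5.7}$$

The last line holds once $A$ exceeds the Hölder constants of the $\nabla U_n$ near $a$.

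*Step 2: an entire function.* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $|z-a|\le2r$ and supported in $|z-a|<4r$. By Hörmander's theorem with $\phi=2NV$, there is $e_n$ such that $E_n=\chi m_n-e_n$ is entire and

$$\int|e_n|^2e^{-2NV}(1+|z|^2)^{-2}\le Ce^{-4cN}.$$

For $0<\rho<r/2$, let $V^\rho(z)$ be the supremum of $V$ over the ball of radius $\rho$ about $z$. Apply the mean value inequality on this ball to $e_n$ if $|z-a|\le3r/2$, and to $E_n$ otherwise. With (5.7), this gives

$$|e_n(z)|\le C_\rho(1+|z|)^2e^{N(V^\rho(z)-2c)},\qquad|E_n(z)|\le C_\rho(1+|z|)^2e^{N(V^\rho(z)+\tau_1-\tau)}. \tag{5.8}$$

On any real ball, $V^\rho\le U+c/2$ for small $\rho$, by upper semicontinuity. On $\mathbb R^d$ the function $V^\rho$ grows at most logarithmically, while $U_n$ grows like $|x|^q$. Hence, for large $n$,

$$|e_n(x)|e^{-NU_n(x)}\le Ce^{-cN}(1+|x|)^{-d},\qquad x\in\mathbb R^d .$$

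Together with the last line of (5.7), this shows that

$$(E_ne^{-NU_n})(a_n+u/N)\to\varphi(u)\quad\text{locally uniformly and in }L^2. \tag{5.9}$$

*Step 3: control of the penalty.* We modify $E_n$ to a function $E_n^*$ that still satisfies (5.9), and take $g_n(t)=f_0(s_n)^{-1/2}\operatorname{Re}E_n^*(t/L)$. Then $\tilde g_n\to\varphi$ as required. Taking the real part does not increase $J$.

In Case II, first multiply $E_n$ by $\prod_l\operatorname{sinc}^4(z_l-a_{n,l})$. This preserves (5.9) and gives a function $P_n$ that is integrable on each plane $y=\text{constant}$. Shift the Fourier integral to the plane on which $\Phi(y)+\xi\cdot y=-b|\xi|^p$. Given $\epsilon>0$, (5.8) with $\rho$ small then yields, for large $n$ and all $\xi$,

$$|\mathcal FP_n(N\xi)|\le\exp\big[N\{\tau_1-b|\xi|^p+\epsilon(1+|\xi|^p)\}\big].$$

Define $B$ by $bB^p=6$, and take $\epsilon<b/2$ so small that $\tau_2=\tau_1+\epsilon(1+B^p)<1$. Obtain $E_n^*$ from $P_n$ by removing the frequencies of modulus greater than $NB$. The part removed is $O(e^{-N})$, both uniformly and in $L^2$. Since $e^{-NU_n}$ is uniformly bounded, (5.9) is preserved. For $|\xi|\le B$ we have $\psi(R\xi)=N\{b|\xi|^p+o(1)\}$, and so

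$$\lambda J(g_n)\le\exp\{-2N(1-\tau_2-o(1))\}.$$

In Case III, (5.8) shows that $E_n$ is a polynomial with $|E_n(z)|\le e^{CN}(1+|z|)^{\tau N+2}$. Put

$$E_n^*(z)=E_n(z)\prod_l\operatorname{sinc}^{\lceil N\rceil}\{(z_l-a_{n,l})/\Lambda\}.$$

This preserves (5.9). On $\mathbb R^d$ the product has modulus at most $\min(1,\sqrt d\,\Lambda/|x-a_n|)^{N}$, so the $L^2$ norm of $E_n^*$ is at most $e^{CN}\Lambda^{\tau N}$. The spectrum of $g_n$ lies in $|\omega|\le CN/(L\Lambda)=CN^{1/p}$, where $\psi\le CN$. Therefore

$$\lambda J(g_n)\le e^{-2T+CN}\Lambda^{2\tau N}=\exp\{-2T(1-\tau-o(1))\}.$$

In both cases $R^d\lambda J(g_n)\to0$. This completes the proof of Proposition 3, and with it that of Theorem A. □

**REMARKS.**

1. Suppose that, given the design, the errors are uncorrelated with variance $\sigma^2$. The limit found for $\int\Gamma_n^2\,d\nu_n$ shows that, when $H(a,0)<1$, the conditional variance of $\hat g(s_n)$ is $\sigma^2R^d\{\kappa_a(0)+o_P(1)\}/\{nf(s_n)\}$.

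2. Statement (2.7) identifies the random part of $\hat g(s_n)$ with that of an explicit kernel estimator. It does not assert that the two estimators have the same bias. No rates of convergence are claimed, and the large parameter $N$ is at most of order $\log n$.

## 6. The hat matrix in the tails, and eigenvalues

The hat matrix has entries $A_{ij}=G(t_i,t_j)/n$. Define

$$\theta=1\ \text{ in Case I},\qquad\theta=\max\{U(a):H(a,0)\le1\}\ \text{ in Case II},\qquad\theta=0\ \text{ in Case III}.$$

By Proposition 1, $0<\theta<1$ in Case II.

**THEOREM B.** *Assume (2.1)–(2.3), fix $\rho>0$, and let $Z=\{i:f(t_i)\le\lambda^\rho\}$. Then $\sum_{i\in Z}A_{ii}$ tends in probability to zero if $\rho>\theta$, and to infinity if $\rho<\theta$.*

**PROOF.** For $i\in Z$ we have $U(t_i)\ge(\rho-o(1))T$. If $\rho>\theta$, homogeneity gives some $\tau>1$ with $H(t_i/L,0)\ge\tau$ for all $i\in Z$ and all large $n$. By (2.8) the sum is eventually at most

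$$n^{-1}\sum_i1\{|t_i|\ge cL\}\exp(-c|t_i|^q)/f(t_i),$$

and the expectation of this tends to zero.

If $\rho<\theta$, choose $a$ with $H(a,0)<1$ and $U(a)>\rho$, and put $s_n=La$. Apply Proposition 3 to orthonormal functions $\varphi_1,\dots,\varphi_m$, obtaining $g_{n,1},\dots,g_{n,m}$. As in (5.2), the Gram matrix of the $R^{d/2}g_{n,j}$ for the norm $\|\cdot\|_n$ tends in probability to the identity. Hence

$$G(t,t)\ge(1-o_P(1))R^d\sum_jg_{n,j}(t)^2$$

uniformly in $t$. For fixed $B$ and large $n$, all design points within $B/R$ of $s_n$ are indexed by $Z$. Their total leverage is at least $\sum_j\int_{|u|\le B}\varphi_j^2-o_P(1)$. Both $B$ and $m$ are arbitrary. □

Suppose that the responses indexed by $Z$ are changed by a vector $e$. Since $A^2\le A$, the fitted values change by a vector of squared length at most $|e|^2\sum_ZA_{ii}$. For $\rho>\theta$ these observations are, in this sense, ignored.

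When $\lambda=\sigma^2/n$ and $\rho<1$, the set $Z$ has $n^{1-\rho+o_P(1)}$ members. In Case II the number of ignored observations is therefore a positive power of $n$. In Case III that power may be taken arbitrarily close to one.

Now let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator with kernel $k(s-t)$ on $L^2(F)$. The classical results on such eigenvalues are due to Widom (1963, 1964), and concern slowly decreasing spectral densities and designs on an interval. The next theorem allows both $S$ and $f$ to decrease rapidly on the whole space.

**THEOREM C.** *Assume (2.1) and (2.2). As $\lambda\to0$,*

$$\#\{j:\mu_j\ge\lambda\}\sim\sum_j\frac{\mu_j}{\mu_j+\lambda}\sim\Big(\frac{LR}{2\pi}\Big)^d\operatorname{vol}\{(a,\xi):H(a,\xi)\le1\}.$$

*In Case III the last expression equals $N^d/d!$.*

**PROOF.** Use $F$ in place of $F_n$. The middle expression is

$$D(\lambda)=\int G(t,t)\,dF(t)=(LR)^d\int R^{-d}f(La)G(La,La)\,da .$$

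By Theorem A the integrand tends to $\kappa_a(0)$ off the set $H(a,0)=1$, which is null by homogeneity. The integrand is also locally bounded. In Cases II and III this follows from Lemma 7. In Case I it follows from the proof of Proposition 2, where $H(a,0)<1$ was needed only to apply Lemma 5. Together with (2.8), this permits dominated convergence and gives the second relation.

Comparing term by term,

$$D(\lambda T)-2D(\lambda)/T\le\#\{j:\mu_j\ge\lambda\}\le(1+1/T)D(\lambda/T).$$

Multiplying $\lambda$ by $T^{\pm1}$ changes $LR$ by a factor $1+o(1)$. This gives the first relation.

In Case III, repeat the argument with the polynomials of degree at most $N$ in place of $\{J<\infty\}$, and with no penalty. The penalty entered Lemmas 6 and 7 only through (5.6), which holds for these polynomials. The function $E_n$ of Step 2 is itself such a polynomial. The integral of $G(t,t)$ is now the dimension of the space, which is asymptotic to $N^d/d!$. Since $LR=N$, this identifies the volume. □

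## 7. Normal tails and the Gaussian covariance

Let $k(t)=\exp(-|t|^2/2\ell^2)$, so that $\Phi(y)=|y|^2/\ell^2$. Suppose that $U(x)=\sum x_j^2/(4\sigma_j^2)$. This holds for a normal design referred to its principal axes, and for any design satisfying (2.2) whose tails are logarithmically equivalent to it. Define

$$\sinh\vartheta_j=\ell/(2\sigma_j),\qquad m_j=\ell^{-2}\sinh2\vartheta_j .$$

**PROPOSITION 4.** *In this case* $H(a,\xi)=\frac12\sum_j\vartheta_j(m_ja_j^2+\xi_j^2/m_j)$.

**PROOF.** By continuity we may assume that no $\xi_j$ is zero. Consider one coordinate and drop the subscript. Write $a=r\cos\phi_0$ and $\xi=-mr\sin\phi_0$, and put $\tau=\frac12\vartheta mr^2$. On the filled ellipse $z=r\cos(\phi+i\eta)$, $0\le\eta\le\vartheta$, define

$$v(z)=\operatorname{Re}z^2/(4\sigma^2)+\tfrac14mr^2(2\eta-\cos2\phi\,\sinh2\eta).$$

Outside the ellipse put $v=\tau+\Phi$. The two definitions agree at $\eta=\vartheta$, and inside

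$$\partial_\eta(v-\Phi)=2(r/\ell)^2\sinh(\vartheta-\eta)\{\cos^2\phi\,\sinh\eta\,\sinh\vartheta+\sin^2\phi\,\cosh\eta\,\cosh\vartheta\}\ge0 .$$

Thus $v\le\tau+\Phi$, $v$ is $C^1$ across the ellipse, and its normal derivatives on $(-r,r)$ are positive. It is harmonic elsewhere inside the ellipse, apart from the removable points $\pm r$, and so it is subharmonic.

On $[-r,r]$ we have $v=U$, and $v(a+iy)=U(a)+|\xi y|+o(|y|)$. On the rest of the real line $v\le U$, because $2\eta\le\sinh2\eta$ and $v$ is constant on the real line beyond the ellipse. The sum $\sum v_j(z_j)$ therefore shows that $H(a,\xi)\le\sum\tau_j$.

Conversely, let $\tau'>H(a,\xi)$. Compose $V_{\tau'}-\sum v_j$ with the map $z_j=r_j\cos(\phi_{0,j}+\vartheta_j\zeta)$ on the strip $0\le\operatorname{Im}\zeta\le1$. The result is subharmonic and bounded. It is at most $0$ on the lower edge and at most $\tau'-\sum\tau_j$ on the upper edge. Hence it is at most $(\tau'-\sum\tau_j)\operatorname{Im}\zeta$. By (4.5), its value at $\zeta=i\eta$ is at least $-o(\eta)$. So $\tau'\ge\sum\tau_j$. □

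At the centre of the design, the cut-off frequency along the $j$th axis exceeds that given by the local rule by the factor $\{\sinh(2\vartheta_j)/2\vartheta_j\}^{1/2}$. The exponent in Theorem B is

$$\theta=\max_j\frac{\tanh\vartheta_j}{\vartheta_j}.$$

For example, if $\ell=2\sigma_j$ for all $j$, the factor is about $1.27$ and $\theta$ is about $0.80$. Both tend to 1 as the length scale becomes small relative to the spread of the design.

For $d=1$, Theorem C gives asymptotically $T/\vartheta$ eigenvalues above $\lambda$. This agrees with the exact eigenvalues for a normal design found by Zhu et al. (1998), which are proportional to $e^{-2j\vartheta}$.
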